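\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\deq}{\stackrel{d}{=}}

\title{Mechanisms from Properties: A Short Proof of\\ Identification up to Equivariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing how latent variables evolve helps to recover them from observations. Ahuja, Hartford and Bengio proved that a known mechanism determines the latent representation exactly up to its equivariances. They extended this to multiple, unknown and stochastic mechanisms, proving two inclusions in each case. In this paper we turn their question around and ask, ``Given an encoder, which mechanism explains the data?'' There is exactly one, and the formula for it yields both directions of all four results, with no added assumptions and no auxiliary lemmas. We also shorten the proofs of their two applications. For affine mechanisms the eigenvalue analysis disappears, along with the hypotheses that it required. For generalized Laplace transitions, a direct calculation replaces both the Mazur--Ulam theorem and the identifiability theorem of linear ICA.
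\end{abstract}

\section{Introduction}

Latent variables $z$ cannot in general be recovered from independent samples of a nonlinear observation $x=g(z)$ \citep{hyvarinen1999,locatello2019}. \citet{ahuja2021} showed how much can be recovered from transitions $(x_t,x_{t+1})$ when the mechanism $m$ that moves the latent state is known. Their main theorem says that the encoders consistent with the data are precisely the maps $a\circ g^{-1}$, where $a$ is a bijection that commutes with $m$. Their proof treats the consistency equation as an equation in the decoder. It shows that each solution produces an equivariance, and then that each equivariance produces a solution. Both steps are repeated for each of three extensions.

We solve the same equation for the mechanism. The decoder occurs in the equation twice, but the learner's mechanism occurs once and can be isolated. As an example, suppose that we film a colony whose size $z>0$ doubles between frames. An encoder that reports $3z$ sees a quantity that doubles. One that reports $z^2$ sees a quantity that quadruples, and one that reports $\log z$ sees a quantity that grows by $\log 2$. Each encoder explains the film perfectly with one law, and we can reject the encoder exactly when we can reject that law. If we know that the law is doubling, only the first of the three survives. If we know only that it is multiplication by a constant, the second survives too.

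In general, an encoder that reports $a(z)$ sees the mechanism $a\circ m\circ a^{-1}$. In Section~\ref{sec:known} this formula proves the main theorem in three sentences. It also settles unknown mechanisms (Section~\ref{sec:unknown}) and, when read in distribution, stochastic ones (Section~\ref{sec:stochastic}). The algebra is ordinary conjugation, and the map $a$ is the one that Ahuja et al.\ use. The saving is that a single reversible step does the work of eight inclusion arguments.

The longer proofs in their paper compute the equivariances of particular mechanisms, and we simplify those as well. Section~\ref{sec:affine} treats affine mechanisms, and Section~\ref{sec:laplace} treats the transitions of \citet{klindt2021}. Section~\ref{sec:related} compares the available proofs, and Section~\ref{sec:discussion} discusses the extent of the gain. Our theorems carry the same numbers as their counterparts in the arXiv version of \citet{ahuja2021}, and we use none of that paper's results.

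\section{Identification by solving for the mechanism}

\paragraph{Data generation process}
We work in the setting of \citet{ahuja2021}. Latent states lie in $\cZ\subseteq\R^d$, observations lie in $\cX\subseteq\R^n$, and $g:\cZ\to\cX$ is a bijection. The system follows
\begin{equation}\label{eq:dgp}
x_t\leftarrow g(z_t),\qquad z_{t+1}\leftarrow m_t(z_t),
\end{equation}
where the mechanisms $m_t:\cZ\to\cZ$ are arbitrary maps, not necessarily invertible or continuous. We write $\cM^*$ for the set of mechanisms that occur.

A \emph{decoder} is any bijection $\tg:\cZ\to\cX$, and $\tg^{-1}$ is its \emph{encoder}. A decoder and a proposed mechanism $\tm$ predict the effect of the true mechanism $m$ correctly at every $x\in\cX$ when they satisfy the \emph{observation identity}
\begin{equation}\label{eq:obs}
\tg\circ\tm\circ\tg^{-1}=g\circ m\circ g^{-1}.
\end{equation}

\subsection{Identifying encoders from a known mechanism}\label{sec:known}

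Suppose first that $m_t=m$ for all $t$ and that the learner knows $m$. Let $\cG_{\mathsf{id}}$ be the set of decoders that satisfy \eqref{eq:obs} with $\tm=m$.

\begin{definition}
\textbf{Equivariances.} Let $\cE$ be the set of bijections $a:\cZ\to\cZ$ with $a\circ m=m\circ a$, and let $\cG_{\mathsf{eq}}=\{g\circ a^{-1}\mid a\in\cE\}$.
\end{definition}

\begin{theorem}[Ahuja, Hartford and Bengio]\label{thm:main}
If the data follow \eqref{eq:dgp} with one known mechanism $m$, then $\cG_{\mathsf{id}}=\cG_{\mathsf{eq}}$. That is, the consistent encoders are exactly the maps $a\circ g^{-1}$ with $a\in\cE$.
\end{theorem}

\begin{proof}
Every decoder is $\tg=g\circ a^{-1}$ for a unique bijection $a$ of $\cZ$, namely $a=\tg^{-1}\circ g$, and every bijection occurs. Solving \eqref{eq:obs} for $\tm$ gives the equivalent equation
\begin{equation}\label{eq:solved}
\tm=(\tg^{-1}\circ g)\circ m\circ(g^{-1}\circ\tg)=a\circ m\circ a^{-1}.
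\end{equation}
This holds with $\tm=m$ exactly when $a\in\cE$.
\end{proof}

From now on, $a$ denotes $\tg^{-1}\circ g$. The equivalence of \eqref{eq:obs} and \eqref{eq:solved} holds for every pair $m,\tm$, and $a$ depends on neither of them. Changing what the learner knows therefore changes only the last sentence of the proof.

\begin{corollary}\label{cor:many}
If the data follow \eqref{eq:dgp}, then a decoder satisfies \eqref{eq:obs} with $\tm=m$ for every $m\in\cM^*$ if and only if $a$ is an equivariance of every $m\in\cM^*$.
\end{corollary}

The proof is in Section~\ref{app:many}.

\subsubsection{Identifying encoders from affine mechanisms}\label{sec:affine}

To apply Corollary~\ref{cor:many}, one has to find the shared equivariances. Ahuja et al.\ do this for affine mechanisms with a varying offset. The first assumption below is weaker than theirs, and the second is their regularity condition.

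\begin{assumption}\label{as:offsets}
We have $\cZ=\R^d$ and $m_t(z)=Mz+b_t$ with $M$ invertible. The offsets include vectors $b^0,\dots,b^d$ whose differences $v^k=b^k-b^0$, $1\le k\le d$, form a basis.
\end{assumption}

\begin{assumption}\label{as:regular}
The map $a$ is analytic, and for all $i,j$ and all $b\in\R^d$ the set
\[
\mathcal{S}^{ij}(b)=\{\theta\in\R^d\mid \partial_ja_i(z+b)-\partial_ja_i(z)=b\cdot\nabla\partial_ja_i(\theta)\text{ for some }z\in\R^d\}
\]
has positive Lebesgue measure.
\end{assumption}

\begin{theorem}\label{thm:affine}
Suppose that the data follow \eqref{eq:dgp} with known mechanisms satisfying Assumption~\ref{as:offsets}. If $\tg$ is consistent with all of them and $a$ satisfies Assumption~\ref{as:regular}, then $\tg^{-1}=g^{-1}+p$ for a constant vector $p$.
\end{theorem}

The proof is in Section~\ref{app:affine}. Its point is that the error $a(z)-z$ is periodic. The original statement also requires $M$ to be diagonalizable with distinct eigenvalues, and some difference of offsets to have no zero coordinate in the eigenbasis. These conditions are unnecessary.

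Assumption~\ref{as:regular}, on the other hand, cannot be reduced to analyticity, contrary to a conjecture in a footnote of \citet{ahuja2021}. Take $d=1$ and the mechanisms $z\mapsto z+1$ and $z\mapsto z+2$, which meet all the other original hypotheses. The analytic bijection
\[
a(z)=z+\frac{\sin(2\pi z)}{4\pi}
\]
commutes with both and is not a translation. Here $\mathcal{S}^{11}(1)=\frac12\mathbb{Z}$, which has measure zero.

\subsection{Identifying encoders from a class of mechanisms}\label{sec:unknown}

Now suppose that the learner knows only a class $\cM\supseteq\cM^*$. Let $\tilde\cG_{\mathsf{id}}$ be the set of decoders such that, for each $m\in\cM^*$, identity \eqref{eq:obs} holds with some $\tm\in\cM$.

\begin{definition}
\textbf{Equivariances and imitators.} Let $\tilde\cE$ be the set of bijections $a$ such that each $m\in\cM^*$ has some $\tm\in\cM$ with $a\circ m=\tm\circ a$. Let $\tilde\cG_{\mathsf{eq}}=\{g\circ a^{-1}\mid a\in\tilde\cE\}$.
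\end{definition}

\begin{theorem}\label{thm:unknown}
If the data follow \eqref{eq:dgp}, then $\tilde\cG_{\mathsf{id}}=\tilde\cG_{\mathsf{eq}}$.
\end{theorem}

The proof is in Section~\ref{app:unknown}. Formula \eqref{eq:solved} explains why there are just two sources of ambiguity. The mechanism seen by a consistent encoder is either $m$ itself, which is equivariance, or another member of $\cM$, which Ahuja et al.\ call imitation. In the colony example these are the encoders $3z$ and $z^2$.

\section{Stochastic mechanisms}\label{sec:stochastic}

Let the $U_t$ be independent copies of a uniform random vector $U$ on $[0,1]^d$, independent of the initial state. For Borel maps $m_t:\cZ\times[0,1]^d\to\cZ$, consider
\begin{equation}\label{eq:sdgp}
X_t\leftarrow g(Z_t),\qquad Z_{t+1}\leftarrow m_t(Z_t,U_t).
\end{equation}
As in \citet{ahuja2021}, $g$ and all decoders are now diffeomorphisms. The observation identity becomes
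\begin{equation}\label{eq:sobs}
\tg\big(\tm(\tg^{-1}(x),U)\big)\deq g\big(m(g^{-1}(x),U)\big)\quad\text{for all }x\in\cX.
\end{equation}
Given a class $\cM\supseteq\cM^*$ of such mechanisms, let $\cG^{\mathsf s}_{\mathsf{id}}$ be the set of decoders such that, for each $m\in\cM^*$, identity \eqref{eq:sobs} holds with some $\tm\in\cM$.

\begin{definition}
\textbf{Equivariances and imitators in distribution.} Let $\cE^{\mathsf s}$ be the set of diffeomorphisms $a$ of $\cZ$ such that each $m\in\cM^*$ has some $\tm\in\cM$ with
\begin{equation}\label{eq:ssolved}
\tm(a(z),U)\deq a(m(z,U))\quad\text{for all }z\in\cZ.
\end{equation}
Let $\cG^{\mathsf s}_{\mathsf{eq}}=\{g\circ a^{-1}\mid a\in\cE^{\mathsf s}\}$.
\end{definition}

\begin{theorem}\label{thm:stochastic}
If the data follow \eqref{eq:sdgp}, then $\cG^{\mathsf s}_{\mathsf{id}}=\cG^{\mathsf s}_{\mathsf{eq}}$. The same holds for known mechanisms, with $\tm=m$ required in both definitions.
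\end{theorem}

The proof is in Section~\ref{app:stochastic} and again solves for $\tm$. It uses no densities, so it covers continuous, discrete and singular transition laws together. It remains valid word for word if diffeomorphisms are replaced throughout by Borel bijections with Borel inverses.

\section{A direct approach to generalized Laplace transitions}\label{sec:laplace}

The stochastic application in \citet{ahuja2021} concerns the transitions of \citet{klindt2021}. Here $\cZ=\R^d$ and
\begin{equation}\label{eq:laplace}
Z_{t+1}=Z_t+V_t,\qquad V_t\text{ has density }c\,e^{-\lambda N(v)},\qquad N(v)=\sum_{i=1}^d|v_i|^\alpha,
\end{equation}
where $\lambda,\alpha>0$ and $c$ is the normalizing constant. This has the form \eqref{eq:sdgp}, with $V_t$ obtained from $U_t$ by a coordinatewise quantile transform.

\begin{theorem}\label{thm:laplace}
If the data follow \eqref{eq:laplace} with known $\lambda$ and known $\alpha\ne2$, then a decoder satisfies \eqref{eq:sobs} with $\tm=m$ if and only if $a(z)=Pz+q$ for a signed permutation matrix $P$ and a vector $q$.
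\end{theorem}

The proof is in Section~\ref{app:laplace}. The original argument uses the initial distribution to show that $a$ preserves volume, the Mazur--Ulam theorem to show that it is affine, and the linear ICA theorem of \citet{comon1994} to find its matrix. We need none of the three. Volume preservation follows by evaluating the transition density at a step of size zero, and the rest is a calculation with the Jacobian. In particular, the learner need not know the initial distribution. The calculation also covers $\alpha<1$, where $N^{1/\alpha}$ is not a norm for $d\ge2$ and the Mazur--Ulam theorem does not apply as stated.

\section{Related works}\label{sec:related}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.39\textwidth}p{0.32\textwidth}}
\toprule
\textbf{Result} & \textbf{\citet{ahuja2021}} & \textbf{This paper}\\
\midrule
Theorem~\ref{thm:main} & Two inclusions, each with its own calculation & One equivalence, equation \eqref{eq:solved}\\[3pt]
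Corollary~\ref{cor:many}, Theorem~\ref{thm:unknown} & Two more inclusions each & The same equation\\[3pt]
Theorem~\ref{thm:stochastic} & Two inclusions, change of variables for densities & The same step, in distribution\\[3pt]
Theorem~\ref{thm:affine} & Jacobian identities, mean value theorem, analytic zero sets, commutant of $M$ & Periodicity, analytic zero sets\\[3pt]
Theorem~\ref{thm:laplace} & Change of variables, marginals, Mazur--Ulam, covariance, linear ICA & Change of variables, differentiation, covariance\\
\bottomrule
\end{tabular}
\caption{Ingredients of the original proofs and of the proofs given here.}
\label{tab:compare}
\end{table}

The closest work is \citet{ahuja2021}, to which we owe the setting, the theorems and the map $\tg^{-1}\circ g$. We also keep their use of analytic zero sets in Theorem~\ref{thm:affine} and of covariances in Theorem~\ref{thm:laplace}, and their continuity argument for Jacobians that are signed permutations. Table~\ref{tab:compare} compares the proofs. \citet{ahuja2022} later applied the affine argument, under the same regularity condition, to sparse perturbations.

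\citet{xi2023} characterize the indeterminacies of a general generative model by transporting measures along the same map. In their Appendix~D.10 they derive a version of the stochastic theorem without smoothness, by adjoining the noise to the latent space and applying their framework. The observation that smoothness is inessential is therefore theirs. Our proof of Theorem~\ref{thm:stochastic} needs neither the enlarged space nor the framework. \citet{squires2026} extend that framework to stochastic observation maps. \citet[Section~2.4]{lachapelle2024} show that observationally equivalent temporal models differ by a diffeomorphism, and they interpret the relation between the two transition models as a conjugation, as in \eqref{eq:solved}. \citet[Theorem~3.7]{yang2026} show by a short composition that two equivariant homeomorphisms differ by an element of the centralizer of a group action. This is the analogue of the inclusion $\cG_{\mathsf{id}}\subseteq\cG_{\mathsf{eq}}$. Behind such arguments, ours included, is the classical fact that the isomorphisms between two objects are obtained from any one of them by composing with automorphisms.

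\textbf{Isometries.} That the linear isometries of $\ell^\alpha$, $\alpha\ne2$, are signed permutations is classical; see \citet{li1994} for the normed case. We prove what we need of this directly. Comparing Euclidean lengths with $\alpha$-distances is the idea of \citet{klindt2021}, who obtain the Euclidean structure from a Gaussian marginal. Evaluating a conditional density on the diagonal to remove an unknown factor is a device used by \citet{zimmermann2021} for normalizing constants. We apply it to the Jacobian determinant.

\section{Discussion and limitations}\label{sec:discussion}

Each encoder fits the transitions with exactly one mechanism, or one transition law in the stochastic case. The four characterization results record when the learner's knowledge allows that mechanism. For Theorem~\ref{thm:main} taken alone, the gain is modest. The original proof is already elementary, and ours arranges the algebra of its first half so that the second half is not needed. The gain is larger for the extensions, which need almost no further argument, and for the applications, which lose hypotheses and, in the Laplace case, two substantial external theorems. The limitations of the setting remain. Decoders must be bijections onto $\cX$, and the observation identity must hold exactly at every point. The affine theorem also still depends on Assumption~\ref{as:regular}, which the example in Section~\ref{sec:affine} shows to be a real restriction.

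\appendix
\section{Appendix}

\subsection{Linear decoders}

For completeness, we begin with the one remaining theorem of \citet{ahuja2021}, in which the decoder is linear and there is a single mechanism.

\begin{theorem}
Let $\cZ=\cX=\R^d$, let $g(z)=Gz$ with $G$ invertible, and let $m(z)=Mz+b$ be known. Suppose that $M=S\operatorname{diag}(\lambda_1,\dots,\lambda_d)S^{-1}$ with distinct $\lambda_i$, and that $S^{-1}b$ has no zero entry. Then $G$ is the only consistent linear decoder.
\end{theorem}

\begin{proof}
If $\tilde G$ is consistent, then $A=\tilde G^{-1}G$ commutes with $m$ by Theorem~\ref{thm:main}, so $Ab=b$ and $AM=MA$. Hence $A$ fixes $b,Mb,\dots,M^{d-1}b$. These vectors form a basis, because their coordinates $(S^{-1}M^kb)_i=\lambda_i^k(S^{-1}b)_i$ form an invertible Vandermonde matrix with its rows multiplied by nonzero numbers. Thus $A=I$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:many}}\label{app:many}

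\begin{proof}
Apply Theorem~\ref{thm:main} to each $m\in\cM^*$. The map $a=\tg^{-1}\circ g$ is the same every time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

We use the standard fact that a real analytic function on $\R^d$ that vanishes on a set of positive measure vanishes everywhere \citep{mityagin2015}.\footnote{If $f$ is analytic and not identically zero, then at each of its zeros some derivative is nonzero. Taking one of least order shows that the point lies in $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$ for some multi-index $\beta$. These countably many sets are smooth hypersurfaces, so their union has measure zero.}

\begin{proof}
Put $u(z)=a(z)-z$. By Corollary~\ref{cor:many}, $a(Mz+b^k)=Ma(z)+b^k$, that is,
\[
u(Mz+b^k)=Mu(z)\qquad(0\le k\le d).
\]
The right side does not depend on $k$, and $M$ is onto, so $u$ has periods $v^1,\dots,v^d$. Each partial derivative $h=\partial_ja_i$ then has the same periods. Consequently $\mathcal S^{ij}(v^k)$ is the zero set of the analytic function $v^k\cdot\nabla h$, which vanishes everywhere by Assumption~\ref{as:regular}. Since the $v^k$ form a basis, each $h$ is constant, and $u$ is affine. An affine map with $d$ independent periods is constant, so $a(z)=z+p$.
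\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\begin{proof}
By \eqref{eq:solved}, $\tg\in\tilde\cG_{\mathsf{id}}$ if and only if $a\circ m\circ a^{-1}\in\cM$ for every $m\in\cM^*$. This is the definition of $a\in\tilde\cE$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stochastic}}\label{app:stochastic}

\begin{proof}
The relation $\tg=g\circ a^{-1}$ pairs the decoders with the diffeomorphisms $a$ of $\cZ$. Writing $x=g(z)$ in \eqref{eq:sobs} and applying $\tg^{-1}$ to both sides gives \eqref{eq:ssolved}. This step is valid, and is undone by applying $\tg$, because a Borel map $\phi$ preserves equality in distribution: $\mathbb P(\phi(Y)\in B)=\mathbb P(Y\in\phi^{-1}(B))$. So \eqref{eq:sobs} and \eqref{eq:ssolved} are equivalent for every pair $m,\tm$, and the two sets are defined by the same quantifiers over these pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laplace}}\label{app:laplace}

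\begin{proof}
Let $V$ have the density in \eqref{eq:laplace}. By Theorem~\ref{thm:stochastic}, the decoder is consistent if and only if $a(z+V)\deq a(z)+V$ for every $z$. The maps $z\mapsto Pz+q$ in the statement have this property, since signed permutations preserve the density of $V$.

Conversely, suppose that $a$ has this property, and let $J$ be its Jacobian. The change of variables formula gives
\[
e^{-\lambda N(a(w)-a(z))}\,|\det J(w)|=e^{-\lambda N(w-z)}.
\]
For each $z$ this holds for almost every $w$, and hence for every $w$ by continuity. Taking $w=z$ shows that $|\det J|=1$ everywhere, and therefore $N(a(w)-a(z))=N(w-z)$. Put $w=z+sv$, divide by $s^\alpha$ and let $s\downarrow0$ to obtain
\[
N(J(z)v)=N(v)\quad\text{for all }v\in\R^d.
\]

Fix $z$ and write $P=J(z)$. This matrix preserves both $N$ and volume, so $PV\deq V$. The coordinates of $V$ are independent with the same finite positive variance, so comparing covariances gives $PP^{\mathsf T}=I$. Each column $p$ of $P$ is the image of a standard basis vector, and thus
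\[
\sum_i p_i^2=1=\sum_i|p_i|^\alpha.
\]
For $0<r<1$, the difference $r^\alpha-r^2$ is nonzero and has the sign of $2-\alpha$. It follows that every $|p_i|$ is $0$ or $1$, so the orthogonal matrix $P$ is a signed permutation. Finally, $J$ is a continuous map from $\R^d$ to a finite set. It is therefore constant, and $a(z)=Pz+q$.
\end{proof}

\end{document}
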